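# The optimal constant in the sample complexity of fermionic shadows

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of a classical shadow experiment is set by the variance of its estimators. For fermionic (matchgate) shadows on $n$ modes and a homogeneous observable $O$ of Majorana degree $2k$, West, Chang, Coffman, Larocca and Cerezo bounded this variance by $\frac32a_{n,k}^{-1}\|O\|_\infty^2$, where $a_{n,k}=\binom nk/\binom{2n}{2k}$. They suggested that the optimal constant is one. We replace $3/2$ by $1+1/n$ at every degree. We replace it by exactly one when $k\le2$, when $n\ge(k+1)^3$, or when $n=2k$. We also show that the constant one is false in general: it fails at $n=4k$ for every $k\ge1500$. Finally, we prove that the second moment of the estimator is given by the normalised Hilbert–Schmidt norm of $O$, up to a small operator-norm correction, in every state. This saves a further factor of order $n$ for the energy density of the Hubbard model. On a 50-site chain it lowers the variance bound from 6542 to 112.

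## I. Introduction

As quantum processors grow, reading information out of them takes an increasing share of the cost of an experiment. Classical shadows [1] address this by reusing one set of randomised measurements for many observables. For fermions, the natural protocol measures in a random Gaussian (matchgate) basis [2–4]. The number of shots then grows polynomially with the number of modes, so both the exponent and the prefactor of the variance matter in practice.

For one Majorana monomial of degree $2k$, the second moment of the estimator is exactly $a_{n,k}^{-1}$, which is of order $n^k$ at fixed $k$ [2]. Exact formulae for general observables appear in Refs. [3, 4], as state-dependent sums over pairs of monomials. General representation theory gives the bound $a_{n,k}^{-2}\|O\|_\infty^2$ [5]. West *et al.* [6] improved this to $\frac32a_{n,k}^{-1}\|O\|_\infty^2$, the best previous operator-norm bound we know of. They asked for a simpler proof, and reported numerical evidence that $3/2$ can be replaced by one.

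Here we show that this suggestion is true up to a factor $1+1/n$ at all degrees, exactly true at low degree, and false in general (Theorems 1 and 2). We also obtain a two-sided estimate (Theorem 3) which, for typical Hamiltonians, is much smaller than any bound in terms of the operator norm alone.

We take from Ref. [6] the formula for the second moment in terms of $O^2$, the use of sign-flip channels, and the interpretation of the relevant coefficients as moments. In place of their signed Krawtchouk construction, we use a Cauchy–Schwarz argument together with a two-copy inequality of Leone and Bittel [7].

## II. Preliminaries

Let $\gamma_1,\dots,\gamma_{2n}$ be Majorana operators on $(\mathbb C^2)^{\otimes n}$. For $S=\{s_1<\dots<s_p\}\subseteq[2n]$, set $\Gamma_S=(-\mathrm i)^{p(p-1)/2}\gamma_{s_1}\cdots\gamma_{s_p}$. These Hermitian monomials are orthonormal for the normalised trace $\tau=2^{-n}\operatorname{Tr}$. We write $\mathcal L_p$ for the real span of the monomials of degree $p$, and $\mathcal P_p$ for the projection onto it. Throughout,
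$$1\le k\le n/2,\qquad m=n-k,\qquad d=n-2k .$$

In each shot, one applies a Haar-random matchgate unitary $U$ to the unknown state $\rho$ and obtains a computational basis outcome $z$. For $O\in\mathcal L_{2k}$, the estimator
$$\hat o=a_{n,k}^{-1}\langle z|UOU^\dagger|z\rangle,\qquad a_{n,k}=\binom nk\Big/\binom{2n}{2k},$$
is unbiased for $\operatorname{Tr}(\rho O)$ [2, 3]. It extends linearly to sums of even degrees. To reach precision $\varepsilon$ with probability $1-\delta$, it suffices to take $\mathcal O(\operatorname{Var}[\hat o]\,\varepsilon^{-2}\log(1/\delta))$ shots [1].

Our starting point is the following identity of Ref. [6], which we rederive in Appendix A:
$$a_{n,k}\,\mathbb E_\rho[\hat o^2]=\sum_{r=0}^kq_r\operatorname{Tr}[\rho\,\mathcal P_{4r}(O^2)].\tag{1}$$
The operator $O^2$ has no components other than those appearing here. The coefficients are
$$q_r=\alpha_{k,r}\,\alpha_{m,r},\qquad \alpha_{p,r}=\frac{\binom pr}{\binom{2p}{2r}}=\frac{(2r-1)!!\,(2p-2r-1)!!}{(2p-1)!!}.$$
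Thus $q_0=1$, and for $r<k$
$$\frac{q_{r+1}}{q_r}=\frac{(2r+1)^2}{(2k-2r-1)(2m-2r-1)},\tag{2}$$
which increases with $r$.

## III. Results

Our first result is the following bound.

**Theorem 1.** *Let $1\le k\le n/2$ and $O\in\mathcal L_{2k}$. For every state $\rho$,*
$$\operatorname{Var}_\rho[\hat o]\le\mathbb E_\rho[\hat o^2]\le\Big(1+\frac1n\Big)\frac{\|O\|_\infty^2}{a_{n,k}}.$$
*If $k\le2$, or $n\ge(k+1)^3$, or $n=2k$, the factor $1+1/n$ can be replaced by $1$.*

No factor below one is possible, as a monomial in the maximally mixed state shows. For comparison, the argument of Ref. [6], stopped before its last simplification, gives the factor $1+\frac12q_k\binom{2n}{d}/\binom{2d}{d}$. This is close to one for many $(n,k)$, but it always exceeds one and it equals $3/2$ whenever $n=2k+1$.

To prove the theorem, normalise $\|O\|_\infty=1$ and put $X=\mathbb 1-O^2$, so that $0\le X\le\mathbb 1$. Fix $\rho$ and define
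$$x_r=\operatorname{Tr}[\rho\,\mathcal P_{4r}(X)],\qquad x(t)=\sum_{r=0}^kx_rt^r,\qquad \Lambda=\sum_{r=0}^kq_rx_r.$$
By Eq. (1),
$$\Lambda=1-a_{n,k}\mathbb E_\rho[\hat o^2],\qquad x_0=1-\tau(O^2).\tag{3}$$
We therefore need a lower bound on $\Lambda$. We use three lemmas, all proved in Appendix C. For $0<2r<n$, let
$$W_r=\frac{n^n}{(2r)^{2r}(n-2r)^{n-2r}}.$$

**Lemma 1.** *(a) For $t\in[0,1]$ we have $0\le x(t)\le1$ and $|x(t)-x_0|\le k^2t$.*

*(b) If $n>2k$, then for all real $e_1,\dots,e_k$,*
$$\Big(\sum_{r=1}^ke_rx_r\Big)^2\le x_0(1-x_0)\sum_{r=1}^ke_r^2W_r.$$

**Lemma 2.** *If $n\ge(k+1)^3$, there is a random variable $T\in[0,1]$ with $\mathbb E[T^r]=q_r$ for $0\le r\le k$.*

**Lemma 3.** *If $k\ge3$ and $2k<n\le(k+1)^3$, then*
$$\sum_{r=3}^kq_r^2W_r\le\frac{32}{9n},\qquad q_1^2W_1+q_2^2W_2\le\frac5{(2k-1)^2}.$$

*Proof of Theorem 1.* If $n\ge(k+1)^3$, Lemmas 1(a) and 2 give $\Lambda=\mathbb E[x(T)]\ge0$. In Appendix B we check that $\Lambda\ge0$ also holds when $k\le2$ or $n=2k$.

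It remains to treat $k\ge3$ and $2k<n<(k+1)^3$. Set
$$t=\frac{q_2}{q_1}=\frac9{(2k-3)(2m-3)}\le1,\qquad\lambda=\frac{q_1^2}{q_2}<\frac19,\qquad e_r=q_r-\lambda t^r.\tag{4}$$
Then $e_1=e_2=0$. Since the ratios in Eq. (2) increase, $0\le e_r\le q_r$ for $r\ge3$. We may write
$$\Lambda=(1-\lambda)x_0+\lambda\,x(t)+\sum_{r=3}^ke_rx_r.\tag{5}$$
Lemmas 1 and 3 now give
$$\Lambda\ge\frac89x_0-\sqrt{\frac{32x_0}{9n}}=\Big(\sqrt{\frac{8x_0}9}-\frac1{\sqrt n}\Big)^2-\frac1n\ge-\frac1n.\qquad\blacksquare$$

Some restriction on $(n,k)$ is necessary in the second part of Theorem 1.

**Theorem 2.** *Let $k\ge1500$ and $n=4k$. There exist $O\in\mathcal L_{2k}$ and a state $\rho$ such that*
$$\operatorname{Var}_\rho[\hat o]>\frac{\|O\|_\infty^2}{a_{n,k}}.$$

We give the idea here and the proof in Appendix B. Seven Majoranas carry a quartic operator $Q$ with eigenvalues $7$ and $-1$. On about $k$ disjoint blocks, the operator $Y=\prod_j(\mathbb 1+Q_j)$ is positive semidefinite, and its top-degree part has norm about $7^k$. At $n=4k$, Eq. (1) weights this part by about $(4/27)^k$. Because $7>27/4$, a suitable state makes the weighted sum for $Y$ negative. The main task is then to construct a *homogeneous* $O$ with $O^2=\mathbb 1-\epsilon Y+\mathcal O(\epsilon^2)$.

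Theorems 1 and 2 concern the worst observable. The same lemmas also describe each observable individually.

**Theorem 3.** *Let $1\le k<n/2$ and $O\in\mathcal L_{2k}$. For every state $\rho$,*
$$\big|\,a_{n,k}\mathbb E_\rho[\hat o^2]-\tau(O^2)\big|\le\theta_{n,k}\|O\|_\infty^2,$$
*where*
$$\theta_{n,k}=\begin{cases}\dfrac{k^2}{(2k-1)(2n-2k-1)}\le\dfrac kn,& n\ge(k+1)^3,\\[2ex] 2/\sqrt n,&\text{otherwise.}\end{cases}$$

Note that $\tau(O^2)$ is just the sum of the squared Majorana coefficients of $O$. For observables with several degrees we obtain the following.

**Corollary 1.** *Let $O=\sum_{k=0}^KO_{2k}$, with $O_{2k}\in\mathcal L_{2k}$ and $K<n/2$. Then*
$$\sqrt{\operatorname{Var}_\rho[\hat o]}\le\sum_{k=1}^K\sqrt{\frac{\tau(O_{2k}^2)+\theta_{n,k}\|O_{2k}\|_\infty^2}{a_{n,k}}}.\tag{6}$$
*In particular, for fixed $K$,*
$$\operatorname{Var}_\rho[\hat o]\le a_{n,K}^{-1}\big(\tau(O^2)+\mathcal O_K(1/n)\,\|O\|_\infty^2\big).\tag{7}$$

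Both statements are proved in Appendix B.

## IV. Application to the Hubbard model

We use the benchmark of Ref. [6]: an open Hubbard chain of $L$ sites and $n=2L$ modes, with hopping strength $1$ and interaction strength $4$,
$$H=-\sum_{j=1}^{L-1}\sum_{\sigma=\uparrow,\downarrow}\big(c_{j\sigma}^\dagger c_{j+1,\sigma}+\text{h.c.}\big)+4\sum_{j=1}^L\big(n_{j\uparrow}-\tfrac12\big)\big(n_{j\downarrow}-\tfrac12\big).$$
The energy per mode splits as $h=H/n=h_2+h_4$. The part $h_2\in\mathcal L_2$ consists of $4(L-1)$ monomials with coefficients $\pm1/(2n)$. The part $h_4\in\mathcal L_4$ consists of $L$ monomials with coefficients $\pm1/n$. Hence
$$\tau(h_2^2)=\frac{L-1}{n^2},\qquad\tau(h_4^2)=\frac1{2n}.$$
Both operator norms are of order one. Eq. (6) therefore gives $\operatorname{Var}[\hat h]=\mathcal O(n)$, where Ref. [6] gives $\mathcal O(n^2)$.

For $n=100$ we have $\|h_2\|_\infty\le0.63$ and $\|h_4\|_\infty=1/2$ [6]. Also $a_{n,1}^{-1}=199$, $a_{n,2}^{-1}=39203/3$, $\theta_{n,1}=1/197$ and $\theta_{n,2}=4/585$. In every state, then,
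$$\operatorname{Var}[\hat h]\le\big(\sqrt{1.38}+\sqrt{87.7}\big)^2<112.$$
The bound of Ref. [6] is 6542, so the number of shots needed for a given guarantee falls by a factor of 58. Little room remains, since the exact variance in the maximally mixed state is $a_{n,1}^{-1}\tau(h_2^2)+a_{n,2}^{-1}\tau(h_4^2)\approx66.3$.

## V. Discussion

The optimal constant in the variance bound for matchgate shadows lies in $[1,1+1/n]$ at every degree. It equals one for all homogeneous quadratic and quartic observables, and at any fixed degree once $n\ge(k+1)^3$. It does not always equal one. Our counterexamples use at least 6000 modes, so they do not conflict with numerical experiments on small systems.

We have not determined the exact constant for $k\ge3$ and $2k<n<(k+1)^3$. Theorem 2 does not quantify the excess over one, and we do not claim that $1/n$ is its true order. It would also be interesting to find a version of Eq. (7) that is uniform in $K$.

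## Appendix A: Some combinatorics

This appendix recalls the facts that we use from Refs. [3, 4, 6].

**The second moment.** The quantity $\mathbb E_\rho[\hat o^2]$ is unchanged if $U$ is drawn from the Clifford matchgates [3, 8]. One then measures the $n$ quadratic monomials of a uniformly random perfect matching of $[2n]$. A monomial $\Gamma_S$ is diagonal in this basis if $S$ is a union of matched pairs, and has zero diagonal otherwise. For $O=\sum_{|S|=2k}o_S\Gamma_S$, this gives
$$\mathbb E_\rho[\hat o^2]=a_{n,k}^{-2}\sum_{S,S'}o_So_{S'}\,p_{S,S'}\operatorname{Tr}[\rho\,\Gamma_S\Gamma_{S'}],$$
where $p_{S,S'}$ is the probability that both sets are unions of pairs.

If $|S\setminus S'|$ is odd, then $p_{S,S'}=0$. In this case the two monomials anticommute, so they also cancel from $O^2$. If $|S\setminus S'|=2r$, their product has degree $4r$. Counting the matchings of the four regions cut out by $S$ and $S'$ gives
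$$p_{S,S'}=\frac{(2k-2r-1)!!\,(2r-1)!!^2\,(2m-2r-1)!!}{(2n-1)!!}=a_{n,k}\,q_r.$$
This proves Eq. (1).

**Sign flips.** Conjugation by $\Gamma_{[2n]}\gamma_\mu$ negates $\gamma_\mu$ and fixes the other Majoranas. So for each $A\subseteq[2n]$ there is a unitary channel with $\mathcal U_A(\Gamma_S)=(-1)^{|A\cap S|}\Gamma_S$. For $t\in[0,1]$, let $A_t$ contain each index independently with probability $(1-t^{1/4})/2$. Then
$$\mathbb E\big[(-1)^{|A_t\cap S|}\big]=t^{|S|/4}.\tag{A1}$$
Let $\mathcal R_j$ be the average of $\mathcal U_A$ over $|A|=j$. It acts on $\mathcal L_p$ as multiplication by
$$\kappa_p(j)=\binom{2n}j^{-1}\sum_l(-1)^l\binom pl\binom{2n-p}{j-l}.$$

**The coefficients.** The beta integral gives
$$\alpha_{p,r}=\frac{\int_{-\pi/2}^{\pi/2}\sin^{2r}\!\phi\,\cos^{2p-2r}\!\phi\,d\phi}{\int_{-\pi/2}^{\pi/2}\cos^{2p}\!\phi\,d\phi}.\tag{A2}$$
The sequence $\alpha_{p,r}$ is log-convex in $r$ and symmetric under $r\mapsto p-r$. Vandermonde's identity gives $\binom pr^2\le\binom{2p}{2r}$, and so $\alpha_{p,r}\le1/\binom pr$.

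## Appendix B: Proof of main results

### 1. The remaining cases of Theorem 1

*The case $k=1$.* Here $\Lambda=x(q_1)\ge0$.

*The case $k=2$, $n\ge8$.* The bounds on $t$ and $\lambda$ in Eq. (4) still hold. Hence $\Lambda=(1-\lambda)x(0)+\lambda x(t)\ge0$.

*The case $k=2$, $n\in\{5,6,7\}$.* The following values satisfy $q_r=w+w'\kappa_{4r}(j)$ for $r=1,2$.

| $n$ | $q_1$ | $q_2$ | $j$ | $\kappa_4(j)$ | $\kappa_8(j)$ | $w$ | $w'$ |
|---|---|---|---|---|---|---|---|
| 5 | 1/15 | 1/5 | 2 | −1/15 | 13/45 | 11/120 | 3/8 |
| 6 | 1/21 | 3/35 | 3 | −3/55 | 3/55 | 1/15 | 22/63 |
| 7 | 1/27 | 1/21 | 3 | −1/91 | 3/91 | 5/126 | 13/54 |

In each row $w+w'\le1/2$. Therefore
$$\Lambda=(1-w-w')x_0+w\operatorname{Tr}[\rho X]+w'\operatorname{Tr}[\rho\,\mathcal R_j(X)]\ge0.\tag{B1}$$

*The case $n=2k$.* This case is implicit in Ref. [6], whose weights are nonnegative when $d=0$. We give a direct argument.

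Let $\phi,\phi'$ be independent uniform angles, and put $u=\sin^2\!\phi\sin^2\!\phi'$ and $v=\cos^2\!\phi\cos^2\!\phi'$. The pair $(u,v)$ is exchangeable. By Eq. (A2), $q_r$ is a fixed positive multiple of $\mathbb E[u^rv^{k-r}+v^ru^{k-r}]$. After factoring out $\max(u,v)^k$, it suffices to show that $\sum_r(t^r+t^{k-r})x_r\ge0$ for $t\in[0,1]$. Since $2n=4k$, applying Eq. (A1) to $S$ and to its complement gives
$$\sum_r(t^r+t^{k-r})x_r=\mathbb E\Big[\big(1+(-1)^{|A_t|}\big)\operatorname{Tr}[\rho\,\mathcal U_{A_t}(X)]\Big]\ge0.\qquad\blacksquare$$

### 2. Proof of Theorem 2

**Blocks.** On a block of seven Majoranas, the monomials with supports $\{1,2,3,4\}$, $\{1,2,5,6\}$ and $\{1,3,5,7\}$ commute. All seven of their nontrivial products have degree four. This is the binary simplex code, viewed as a Majorana code in the sense of Ref. [9].

Label the eight joint eigenspaces by $y\in\mathbb Z_8$ in any way, with $y=0$ the one on which all three eigenvalues are $+1$. We identify real functions of $y$ with commuting Hermitian operators. The seven products span the functions of mean zero, so every such function lies in $\mathcal L_4$. Likewise, a function of two blocks that has mean zero in each variable separately lies in $\mathcal L_8$.

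Let $\chi$ be one of the seven products, and let $Q$ be their sum. Then $\chi^2=1$, $Q(0)=7$, and $Q(y)=-1$ for $y\neq0$.

For a pair of blocks with labels $(y,z)$, put $Q_\pm=Q(y)\pm Q(z)$ and
$$M(y,z)=\begin{pmatrix}Q_++2\chi(y)&Q_-\\ Q_-/2&Q_+-2\chi(y)\end{pmatrix}.$$
The entries of $M$ lie in $\mathcal L_4$. Its determinant $Q_+^2-4-Q_-^2/2$ equals $192$ at $y=z=0$ and vanishes elsewhere. That is,
$$\det M=3\,(1+Q(y))(1+Q(z)).\tag{B2}$$
The cofactor matrix $\widetilde M$ also has entries in $\mathcal L_4$, and $\widetilde M^{\mathsf T}M=(\det M)I$. This is a matrix factorisation in the sense of Ref. [10]. The next lemma, proved in Appendix C, completes a multiple of $M$ to an isometry.

**Lemma 4.** *There exist $s>0$ and a real $2\times2$ matrix function $R(y,z)$, with mean zero in each variable separately, such that $s^2M^{\mathsf T}M+R^{\mathsf T}R=I$ at every $(y,z)$.*

**The observable.** Choose $B$ with $k\in\{2B+3,2B+4\}$. Take $B$ disjoint pairs of blocks, with labels $(y_b,z_b)$. Write $M_b,\widetilde M_b,R_b$ for the matrices above on pair $b$. Starting from $u_0=v_0=(1,0)^{\mathsf T}$, define for $1\le b\le B$
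$$v_b=sM_bv_{b-1},\qquad u_b=\widetilde M_bu_{b-1},\qquad g_b=\chi(y_{b+1})\cdots\chi(y_B)\,R_bv_{b-1}.$$
Degrees add on disjoint sets of Majoranas. So the components of $u_B$ and $v_B$ lie in $\mathcal L_{4B}$, and those of each $g_b$ lie in $\mathcal L_{4B+4}$.

Lemma 4 gives $|v_b|^2+|g_b|^2=|v_{b-1}|^2$. Also $u_b\cdot v_b=s\det(M_b)\,u_{b-1}\cdot v_{b-1}$. With Eq. (B2), these give
$$|v_B|^2+\sum_{b=1}^B|g_b|^2=\mathbb 1,\qquad u_B\cdot v_B=(3s)^BY,\qquad Y=\prod_{j=1}^{2B}(\mathbb 1+Q_j)\ge0,\tag{B3}$$
where $Q_j$ denotes $Q$ on the $j$th block.

Outside the blocks, choose distinct Majoranas $\gamma_*$ and $\gamma_{b,l}$ for $0\le b\le B$ and $l=1,2$. Choose also a monomial $G$ on four further Majoranas. The operators $Z_{b,l}=\mathrm i\gamma_*\gamma_{b,l}$ are pairwise anticommuting Hermitian involutions. They commute with $G$ and with all functions of the blocks. Define
$$O_\epsilon=\sum_{l=1}^2Z_{0,l}\,G\,(v_B-\epsilon u_B)_l+\sum_{b=1}^B\sum_{l=1}^2Z_{b,l}\,(g_b)_l\ \in\ \mathcal L_{4B+6}.$$
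If $k=2B+4$, multiply this by a monomial on two more Majoranas. In either case $O_\epsilon\in\mathcal L_{2k}$. We have used at most $16B+9\le8k$ Majoranas, so the construction fits into $n=4k$ modes.

The cross terms cancel in the square, and Eq. (B3) gives
$$O_\epsilon^2=\mathbb 1-2\epsilon(3s)^BY+\epsilon^2|u_B|^2.$$
Since $Y\ge0$, it follows that
$$\|O_\epsilon\|_\infty^2\le1+\mathcal O(\epsilon^2)\qquad\text{as }\epsilon\downarrow0\text{ with }k\text{ fixed}.\tag{B4}$$

**The state.** Put $h=2B-1$. Let $\rho$ be the normalised projector onto the subspace where $Q_1=\dots=Q_h=7$ and $Q_{2B}=-1$. Every monomial of $O_\epsilon$ contains $\gamma_*$, and no monomial of $\rho$ does. Hence $\operatorname{Tr}[\rho O_\epsilon]=0$.

The number $\operatorname{Tr}[\rho\,\mathcal P_{4r}(Y)]$ is the coefficient of $t^r$ in $(1+7t)^h(1-t)$. Eq. (1) therefore gives
$$a_{n,k}\operatorname{Var}_\rho[\hat o_\epsilon]=1-2\epsilon(3s)^B\Delta+\mathcal O(\epsilon^2),\qquad\Delta=\sum_{r=0}^h\binom hr7^r(q_r-q_{r+1}).$$
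By Eq. (B4), the theorem holds for small $\epsilon>0$ provided that $\Delta<0$.

**The sign of $\Delta$.** We use the standard fact that $\binom pj$ lies between $1/(p+1)$ and $1$ times $p^p/\big(j^j(p-j)^{p-j}\big)$.

Here $m=3k$. By Eq. (2), a term of $\Delta$ is positive only if $2r+1<3k/2$, which implies $4r<3k$. Since $q_r\le1/\big[\binom kr\binom{3k}r\big]$, the positive terms sum to at most
$$\sum_{r\ge0}\frac{7^r}{\binom{4r}r}\le\sum_{r\ge0}(4r+1)\Big(\frac{189}{256}\Big)^r<47.$$

Now consider the term $r=h$, recalling that $k-h\in\{4,5\}$. Eq. (2) gives
$$\frac{q_{h+1}}{q_h}\ge\frac{(2k-9)^2}{9(4k+9)}\ge2.$$
Every ratio in Eq. (2) is at most $k$, so $q_{h+1}\ge q_k/k^4$. Finally,
$$q_k=\binom{3k}k\Big/\binom{6k}{2k}\ge\frac{(4/27)^k}{3k+1}.$$
Together these give
$$7^h(q_{h+1}-q_h)\ge\frac{(28/27)^k}{2\cdot7^5\,k^4\,(3k+1)}.$$
The right-hand side exceeds $e^6>47$ at $k=1500$, and it increases from there. Hence $\Delta<0$. $\blacksquare$

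### 3. Proof of Theorem 3

By Eq. (3), we must show that $|\Lambda-x_0|\le\theta_{n,k}$. Since $n>2k$, we have $2m-1\ge n$ and hence $k^2q_1\le k/n$.

Suppose first that $n\ge(k+1)^3$, or $k=1$, or $k=2$ and $n\ge8$. In each case we have written $\Lambda=\mathbb E[x(T)]$, with $T\in[0,1]$ and $\mathbb E[T]=q_1$. Lemma 1(a) gives $|\Lambda-x_0|\le k^2q_1\le\theta_{n,k}$.

If $k=2$ and $5\le n\le7$, Eq. (B1) gives $|\Lambda-x_0|\le w+w'\le1/2\le2/\sqrt n$.

In the remaining cases Lemma 3 applies, and we use $x_0(1-x_0)\le1/4$. If $2k-1\le\sqrt n$, then Eq. (5) and Lemma 1 give
$$|\Lambda-x_0|\le k^2q_1+\frac12\sqrt{\frac{32}{9n}}\le\frac2{\sqrt n}.$$
If $2k-1>\sqrt n$, then Lemma 1(b) with $e_r=q_r$ gives
$$|\Lambda-x_0|\le\frac12\sqrt{\frac5n+\frac{32}{9n}}\le\frac2{\sqrt n}.\qquad\blacksquare$$

### 4. Proof of Corollary 1

The component $O_0$ contributes a constant to $\hat o$. Eq. (6) then follows from Theorem 3 and the triangle inequality for standard deviations. Applying Cauchy–Schwarz to Eq. (6) gives
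$$\operatorname{Var}_\rho[\hat o]\le\Big(\sum_{k=1}^Ka_{n,k}^{-1}\Big)\Big(\tau(O^2)+\sum_{k=1}^K\theta_{n,k}\|O_{2k}\|_\infty^2\Big).$$
Since $a_{n,k}/a_{n,k-1}=(2k-1)/(2n-2k+1)$, the first factor is $a_{n,K}^{-1}(1+\mathcal O_K(1/n))$.

By Eq. (A1), $\|\sum_ku^kO_{2k}\|_\infty\le\|O\|_\infty$ for all $u\in[0,1]$. Interpolating at $K+1$ fixed values of $u$ shows that $\|O_{2k}\|_\infty=\mathcal O_K(\|O\|_\infty)$. As $\theta_{n,k}=\mathcal O_K(1/n)$ and $\tau(O^2)\le\|O\|_\infty^2$, Eq. (7) follows. $\blacksquare$

## Appendix C: Further details

### 1. Proof of Lemma 1

(a) By Eq. (A1), $x(t)=\mathbb E\operatorname{Tr}[\rho\,\mathcal U_{A_t}(X)]$, which lies in $[0,1]$. Markov's inequality [11] states that a polynomial of degree at most $k$ mapping $[0,1]$ into $[0,1]$ has derivative at most $k^2$ in absolute value there. This gives the second claim.

(b) Write $\rho_S=\operatorname{Tr}[\rho\Gamma_S]$. We first repeat the two-copy argument of Ref. [7]. The operators $\gamma_\mu\otimes\gamma_\mu$ are commuting Hermitian involutions. So for $u>0$, the product
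$$\prod_{\mu=1}^{2n}\big(\mathbb 1+\mathrm i\sqrt u\,\gamma_\mu\otimes\gamma_\mu\big)$$
has norm $(1+u)^n$. Its Hermitian part is $\sum_{|S|\text{ even}}u^{|S|/2}\,\Gamma_S\otimes\Gamma_S$. Taking the expectation in $\rho\otimes\rho$ gives $\sum_{|S|\text{ even}}u^{|S|/2}\rho_S^2\le(1+u)^n$. The choice $u=2r/(n-2r)$ yields
$$\sum_{|S|=4r}\rho_S^2\le W_r.$$

Now expand $X=\sum_SX_S\Gamma_S$. Since $X^2\le X$,
$$\sum_{S\ne\emptyset}X_S^2=\tau(X^2)-x_0^2\le x_0(1-x_0).$$
The claim follows by applying Cauchy–Schwarz to $\sum_{r\ge1}e_rx_r=\sum_{r\ge1}\sum_{|S|=4r}X_S\,e_r\rho_S$. $\blacksquare$

### 2. Proof of Lemma 2

We take $T=T'T''$, where $T'$ and $T''$ are independent and have moments $\alpha_{k,r}$ and $\alpha_{m,r}$ for $r\le k$. Ref. [6] uses unbounded variables with these moments. We replace them by bounded quadrature rules.

*The variable $T'$.* For $p=k$, the integrands in Eq. (A2) are combinations of $e^{2\mathrm il\phi}$ with $|l|\le k$. Their averages can therefore be computed exactly on the points $\phi_j=(2j-k)\pi/(2k+2)$, $0\le j\le k$. Let $T'=\tan^2\phi_j$ with probability proportional to $\cos^{2k}\phi_j$. It has the required moments, and
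$$T'\le\cot^2\frac\pi{2k+2}\le\frac{4(k+1)^2}{\pi^2}.$$

*The variable $T''$.* The hypothesis implies $d\ge k(k+1)^2$. Substituting $\xi=\tan\phi$ in Eq. (A2) shows that $\alpha_{m,r}$ is the $2r$th moment of the probability density proportional to $(1+\xi^2)^{-m-1}$. Let $P_0,\dots,P_{k+1}$ be its monic orthogonal polynomials, which exist because $m\ge k+1$.

The operator $(1+\xi^2)\partial_\xi^2-2m\xi\,\partial_\xi$ does not raise degrees. It is symmetric for this density on polynomials of degree at most $k+1$. So each $P_j$ is an eigenfunction, and comparing coefficients gives
$$P_j=\xi^j-\sigma_j\xi^{j-2}+\cdots,\qquad\sigma_j=\frac{j(j-1)}{2(2m+3-2j)}.$$
The recurrence $\xi P_j=P_{j+1}+\beta_jP_{j-1}$ therefore has coefficients
$$\beta_j=\sigma_{j+1}-\sigma_j=\frac{j(2m+2-j)}{(2m+1-2j)(2m+3-2j)},$$
which increase for $1\le j\le k$.

The $(k+1)$-point Gaussian quadrature rule has positive weights and is exact up to degree $2k+1$. Its nodes are the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt{\beta_1},\dots,\sqrt{\beta_k}$ [12]. Let $T''$ be the square of a node drawn with these weights. It has the required moments, and
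$$T''\le4\beta_k=\frac{4k(2d+k+2)}{(2d+1)(2d+3)}\le\frac{2k}d\Big(1+\frac k{2d}\Big)\le\frac9{4(k+1)^2}.$$
Hence $T\le9/\pi^2<1$. $\blacksquare$

### 3. Proof of Lemma 3

Write $l=k-r$ and $c_r=4^{-r}\binom{2r}r$. For $r\ge1$ we have $c_r\le(\pi r)^{-1/2}$. We use the standard estimate [13]
$$\binom nj\ge\sqrt{\frac n{8j(n-j)}}\;\frac{n^n}{j^j(n-j)^{n-j}},\qquad0<j<n,$$
which gives
$$W_r\le4\sqrt{\frac{r(n-2r)}n}\binom n{2r}.\tag{C1}$$
Expanding the factorials gives
$$q_r^2\binom n{2r}=c_r\,\alpha_{k,r}^2\prod_{j=l}^{k-1}\frac{(d+2j+1)(d+2j+2)}{(2d+2j+1)^2}.\tag{C2}$$
We have $\frac{n-2r}n=\prod_{j=l}^{k-1}\frac{d+2j}{d+2j+2}$ and $\sqrt{(d+2j)(d+2j+2)}\le d+2j+1$. So Eqs. (C1) and (C2) imply
$$q_r^2W_r\le\frac4{\sqrt\pi}\,\alpha_{k,r}^2\prod_{j=l}^{k-1}\psi_j(d)^2,\qquad\psi_j(d)=\frac{d+2j+1}{2d+2j+1}\le1.\tag{C3}$$
For $k\ge3$, both $\alpha_{k,1}$ and $\alpha_{k,2}$ are at most $1/(2k-1)$. As $8/\sqrt\pi<5$, this proves the second claim of the lemma.

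For the first claim, put $\Sigma=n\sum_{r=3}^kq_r^2W_r$. We must show that $\Sigma\le32/9$. At fixed $l$, the number $\alpha_{k,l}$ is nonincreasing in $k$. So for $r\ge3$,
$$\alpha_{k,r}=\alpha_{k,l}\le\alpha_{l+3,l}=\frac{15}{(2l+1)(2l+3)(2l+5)}=:b_l.$$
Here $b_0=1$, and telescoping gives $\sum_{l\ge1}b_l=1/4$. For $l\ge1$ we also have $(2l+1)^{3/2}b_l\le1$ and $(2l+3)^2b_l\le5$.

*The case $d=1$.* The product in Eq. (C2) equals $\frac{c_l}{c_k}\cdot\frac{2l+1}n$, and $c_rc_l\le c_k$ by Vandermonde's identity. Eq. (C1) gives $W_r\le\sqrt{8(2l+1)}\binom n{2r}$. Therefore
$$\Sigma\le\sqrt8\sum_{l\ge0}(2l+1)^{3/2}b_l^2\le\frac54\sqrt8<\frac{32}9.$$

*The case $d\ge2$.* By Eq. (C3), $\Sigma\le\frac4{\sqrt\pi}F(d)$, where
$$F(d)=(d+2k)\sum_{r=3}^k\alpha_{k,r}^2\prod_{j=k-r}^{k-1}\psi_j(d)^2.$$
Since $6/\sqrt\pi<32/9$, it suffices to show that $F\le3/2$ on the interval $2\le d\le(k+1)^3-2k$.

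We first show that $F$ is convex in the real variable $d>0$. Write $\psi_j=\frac12\big(1+\frac{j+1/2}{d+j+1/2}\big)$ and expand. This expresses $F$ as a nonnegative combination of $d+2k$ and of functions $(d+2k)\prod_\nu(d+\eta_\nu)^{-1}$ with $0<\eta_\nu<2k$. In the latter, substitute $\frac{d+2k}{d+\eta_1}=1+\frac{2k-\eta_1}{d+\eta_1}$. What remains is a nonnegative combination of products of the log-convex functions $(d+\eta_\nu)^{-1}$, and so is convex. It is therefore enough to check the two endpoints.

At $d=2$ we have $\psi_j=\frac{2j+3}{2j+5}$, and the product telescopes:
$$F(2)\le\frac{2k+2}{(2k+3)^2}\sum_{l\ge0}(2l+3)^2b_l^2\le\frac19\Big(9+\frac54\Big)<\frac32.$$

At the other endpoint $n=(k+1)^3$, so $k/n\le3/64$. Then $\psi_j\le n/(2n-2k)\le32/61$, and hence $\psi_j^2<0.28$. This gives
$$F\le(k+1)^3\sum_{r=3}^k\alpha_{k,r}^2\,(0.28)^r.$$
For $k=3$, the right-hand side is $64\,(0.28)^3<1.41$. For $k\ge4$ we split the sum into three parts.

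- The term $r=k$ is at most $125\,(0.28)^4<0.77$.
- The term $r=k-1$ is at most $0.77/(0.28\cdot49)<0.06$.
- The other terms have $\alpha_{k,r}\le\alpha_{k,2}$, and $(k+1)^3\alpha_{k,2}^2\le1$. They sum to at most $\sum_{r\ge3}(0.28)^r<0.04$.

So $F<3/2$ at this endpoint too. $\blacksquare$

### 4. Proof of Lemma 4

Let $\mathcal V$ be the space of functions $\mathbb Z_8^2\to\mathbb R^{2\times2}$ with mean zero in each variable separately. Its orthogonal complement consists of the functions $K_1(y)+K_2(z)$. Consider the map $R\mapsto R^{\mathsf T}R$ from $\mathcal V$ to the space of symmetric-matrix-valued functions. We show that its image contains a neighbourhood of the constant function $I$. It then contains $I-s^2M^{\mathsf T}M$ for small $s>0$, which proves the lemma.

The orthogonal matrices
$$E_0=I,\qquad E_1=J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad E_2=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad E_3=\begin{pmatrix}1&0\\0&-1\end{pmatrix}$$
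form a basis of $\mathbb R^{2\times2}$. For $0\le l\le3$, set $V(y,z)=E_l$ if $y-z=2l$, and $V(y,z)=-E_l$ if $y-z=2l+1$, with differences taken in $\mathbb Z_8$. Then $V\in\mathcal V$ and $V^{\mathsf T}V=I$. By the implicit function theorem, it suffices to show that the derivative $H\mapsto V^{\mathsf T}H+H^{\mathsf T}V$, with $H\in\mathcal V$, is onto.

Suppose that a symmetric-matrix-valued function $D$ is orthogonal to the range of this derivative. Then $VD$ is orthogonal to $\mathcal V$, so $VD=K_1(y)+K_2(z)$. For each $l$, the scalar function $\operatorname{tr}[(E_lJ)^{\mathsf T}VD]$ therefore has the form $f(y)+g(z)$.

Where $V=\pm E_l$, this function equals $\pm\operatorname{tr}[J^{\mathsf T}D]$, which is zero because $D$ is symmetric. Thus
$$f(z+2l)+g(z)=f(z+2l+1)+g(z)=0\qquad\text{for all }z.$$
It follows that $f$ is constant and that $f(y)+g(z)$ vanishes identically. The four matrices $E_lJ$ form a basis, so $VD=0$ and hence $D=0$. The derivative is therefore onto. $\blacksquare$
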